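# Trading Agreement for Earliness: A Sharp Square-Root Law for Threshold Classifiers of Reversible Markov Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimated Pareto fronts for early classification often level off well before the series ends, suggesting that nearly full-length performance is available at reduced cost. We prove such a guarantee and determine its worst-case constant. Suppose the series is a time-reversible Markov chain of order $r$ and length $T\ge r+2$, and the full-length classifier thresholds an additive score that is invariant under time reversal. Then some early classifier disagrees with it with probability at most $\varepsilon$ and skips on average at least a fraction $\sqrt{2\kappa\varepsilon}-\varepsilon$ of the series, where $\kappa=(T-r)(T-r-1)/T^2$. No mixing or moment condition is needed, and the leading constant is sharp for every $T$ and $r$. When the class probability is monotone in the score, saving a fraction $s$ at fixed sensitivity raises the optimal false positive rate by $O(s^2)$. We find the exact worst-case coefficient as $s\to0$. Bounds of the same order hold for likelihood ratio classifiers when the two class laws are mutually absolutely continuous and each is i.i.d. or reversible Markov.

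## 1 Introduction

Early classification of time series (ECTS) is useful when a substantial part of a series can be skipped with little loss. Qiu et al. (2024) formulate this trade-off under the Neyman–Pearson paradigm and characterize the rule that minimizes the false positive rate (FPR) subject to constraints on sensitivity and cost. Their estimated Pareto fronts become almost flat before the full length is reached. They describe this as an "oracle possibility" of nearly matching a full-length classifier with shorter sequences. Convexity of the front does not explain it, since a convex front can be a straight line. We ask when flatness is guaranteed and at what rate.

Existing methods compute a good stopping rule or control its loss. Ebihara et al. (2025) and Qiu et al. (2026) learn the optimal rule from data. Kalman and Moscovich (2026) obtain optimal rules for majority votes by linear programming, and Ringel et al. (2024) control the accuracy gap between early and full-length classification. Stochastic curtailment (Lan et al., 1982) and its counterpart in ECTS (Parrish et al., 2013) stop once the final decision is sufficiently likely. Koning and van Meer (2025) use such conditional probabilities to construct anytime-valid tests. To our knowledge, none of this work gives a saving that is guaranteed uniformly over a nonparametric family of dependent series.

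In sequential analysis, the sequential probability ratio test is optimal for i.i.d. observations (Wald and Wolfowitz, 1948). Savings over fixed-length tests have been evaluated asymptotically or in Gaussian models (Berk, 1975, 1976; Doerks et al., 2026). The ECTS question is a finite-sample one, with dependent observations and a terminal time that cannot be exceeded.

We prove a square-root law for symmetric threshold classifiers of reversible Markov series: allowing disagreement $\varepsilon$ saves a fraction of about $\sqrt{2\varepsilon}$ of the length when $T$ is much larger than the Markov order. When the Neyman–Pearson classifier has this form, the Pareto front approaches its full-length value at least quadratically. Both leading constants are sharp. We also prove versions for class-conditionally i.i.d. and reversible Markov series. By contrast, stopping at a constant confidence level may save only $O(\varepsilon\log(1/\varepsilon))$, even for i.i.d. series.

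The construction uses no value recursion. We read the series from both ends, looking for a positive decision from the left and a negative decision from the right. The two boundaries are mirror images, so an error by either reader forces both to raise an alarm on essentially disjoint segments. The error probability is then a product of two alarm probabilities, whereas the savings add.

## 2 Explicit Form of the Mirror Classifier

Let $X=X_{1:T}$ be a possibly multivariate series with label $Y\in\{0,1\}$. Write $p_i=\mathbb P(Y=i)\in(0,1)$ and $\mathbb P_i=\mathbb P(\cdot\mid Y=i)$.

An *early classifier* consists of a stopping time $\tau\in\{1,\dots,T\}$ and a decision $\psi\in\{0,1\}$ known at time $\tau$. External randomization is allowed. We use the cost $C_t=t/T$, and call $1-\mathbb E[\tau]/T$ the *saving*. Given a full-length classifier $\varphi=\varphi(X)\in\{0,1\}$, the *disagreement* is $\mathbb P(\psi\ne\varphi)$. It bounds the loss of accuracy for any label. Define

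$$\mathcal S(\varepsilon):=\max\{1-\mathbb E[\tau]/T:\ \mathbb P(\psi\ne\varphi)\le\varepsilon\}.\tag{2.1}$$

The maximum exists because the adapted probabilities of stopping with each decision form a weakly compact set, on which both criteria are continuous and affine.

Fix $0\le r\le T-2$ and write $W_t=X_{t-r+1:t}$, which is empty if $r=0$.

- The series is *Markov of order $r$* if $X_{1:t}$ and $X_{t+1:T}$ are independent given $W_t$, for $r\le t<T$.
- It is *reversible* if $\tilde X=(X_T,\dots,X_1)$ has the same law as $X$.
- A statistic is *symmetric* if it almost surely takes the same value at $X$ and $\tilde X$.

We call $t=r+1,\dots,T-1$ the *cuts*. We say that $\varphi$ is a *threshold classifier* if at every cut

$$\varphi=\mathbb 1(U_t+V_t>0),\qquad U_t=U_t(X_{1:t}),\quad V_t=V_t(W_t,X_{t+1:T}),\tag{2.2}$$

for real statistics $U_t$ and $V_t$. The version with "$\ge0$" is also allowed. The main example is a threshold on an *additive score* $\sum_{j=r+1}^Tg_j(X_{j-r:j})$.

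Choose boundaries $b_t=b_t(W_t)\in(-\infty,\infty]$. At cut $t$ there is

$$\text{a forward alarm if }U_t>b_t,\qquad\text{a backward alarm if }V_t\le-b_t.\tag{2.3}$$

When $U_t=b_t$, a forward alarm is raised by an independent coin whose bias may depend on $t$ and $W_t$. For the "$\ge0$" version of (2.2), the backward condition is $V_t<-b_t$. Let $\sigma$ be the first cut with a forward alarm, with $\sigma=T$ if there is none. Let $\rho=\rho(X)$ be the last cut with a backward alarm, with $\rho=r$ if there is none.

Backward alarms of $\tilde X$ are found by reading $X$ in its natural order. Hence $\sigma':=T+r-\rho(\tilde X)$ is a stopping time. The *mirror classifier* stops at $\tau=\min(\sigma,\sigma')$ and decides

$$\psi=\begin{cases}1,&\text{if }\tau=\sigma<T,\\0,&\text{if }\tau=\sigma'<\sigma,\\\varphi,&\text{if }\tau=T.\end{cases}\tag{2.4}$$

**Proposition 2.1.** *Suppose $X$ is reversible and $\varphi$ is a symmetric threshold classifier. For any boundaries, put*

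$$s_+=\mathbb E[T-\sigma]/T,\qquad s_-=\mathbb E[\rho-r]/T,\qquad e=\mathbb P(\sigma\le\rho).$$

*The mirror classifier has disagreement at most $e$ and saving at least $s_++s_--e$.*

For a Markov series, we take each $b_t$ to be a conditional quantile such that

$$\mathbb P(\sigma=t\mid W_t)=a/T\quad\text{at every cut},\tag{2.5}$$

where $a\in(0,1)$ is a tuning parameter. This is a conditional form of linear error spending (Lan and DeMets, 1983). Ekström and Janson (2016) connected boundaries with a prescribed crossing law to optimal stopping for Brownian motion. Here, pairing (2.5) with its mirror image gives

$$s_+=\kappa_ra/2,\qquad e=as_-,\qquad\text{where }\kappa_r:=\frac{(T-r)(T-r-1)}{T^2}.$$

Thus $s_+s_-=\kappa_re/2$ for every such series, which forces $s_++s_-\ge\sqrt{2\kappa_re}$.

Mixing two classes generally destroys the Markov property, so we treat three settings. In B and C, the laws of $X$ under $\mathbb P_0$ and $\mathbb P_1$ are mutually absolutely continuous, and $\varphi$ thresholds their log likelihood ratio at a finite level.

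| Setting | Series | Classifier | $\kappa$ | $d$ |
|---|---|---|---|---|
| A | reversible Markov of order $r$ | symmetric threshold | $\kappa_r$ | $1$ |
| B | i.i.d. given $Y$ | likelihood ratio | $\kappa_0$ | $1/\min(p_0,p_1)$ |
| C | reversible Markov of order $r$ given $Y$ | likelihood ratio | $2\lfloor(T-r)^2/4\rfloor/T^2$ | $1$ |

**Theorem 2.1** (Square-root law)**.** *In each of settings A, B and C, for every $\varepsilon>0$,*

$$\mathcal S(\varepsilon)\ge\sqrt{2\kappa\varepsilon}-d\varepsilon.\tag{2.6}$$

*In setting A with any fixed $T,r$, and in setting B with any fixed $T,p_1$, the infimum of $\mathcal S(\varepsilon)$ over all series and classifiers in the setting equals $(1+o(1))\sqrt{2\kappa\varepsilon}$ as $\varepsilon\to0$.*

For example, in setting A with fixed $r$ and large $T$, a disagreement of 1% saves at least 13% of the length. A saving of 25% needs a disagreement of at most 4.3%. These figures hold however slowly the chain mixes and however heavy the tails of the score are.

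## 3 Flatness of the Pareto Front

With cost $t/T$ and randomization allowed, the Pareto front of Qiu et al. (2024) is

$$\alpha(\beta,\gamma):=\inf\{\mathbb P_0(\psi=1):\ \mathbb P_1(\psi=1)\ge\beta,\ \mathbb E[\tau]/T\le\gamma\}.\tag{3.1}$$

Its endpoint $\alpha(\beta,1)$ is the FPR of the full-length Neyman–Pearson classifier.

Setting A places no condition on the label. We say that *setting A′* holds if $X$ is reversible Markov of order $r$ and $\mu_T=\mathbb E[Y\mid X]$ is a nondecreasing function of a symmetric additive score. Its constants are $\kappa=\kappa_r$ and $d=1$.

**Theorem 3.1.** *Let $\beta\in(0,1)$ and*

$$K=\max\left\{\frac1{p_0},\frac1{p_1(1-\beta)}\right\}.$$

*In each of settings A′, B and C, for $0\le s<\kappa/(2d)$,*

$$\alpha(\beta,1-s)-\alpha(\beta,1)\le\frac{2Ks^2}{\left(\sqrt\kappa+\sqrt{\kappa-2ds}\right)^2}.\tag{3.2}$$

*Moreover, for every fixed $T,r,p_1,\beta$, the supremum over all models in setting A′ satisfies*

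$$\sup\,\{\alpha(\beta,1-s)-\alpha(\beta,1)\}=(1+o(1))\frac{Ks^2}{2\kappa_r}\qquad\text{as }s\to0.\tag{3.3}$$

In these settings the front therefore has a horizontal tangent at full length, with the sensitivity constraint kept in force. For any positive price of delay, always waiting until $T$ is strictly suboptimal.

## 4 Examples

A univariate stationary Gaussian AR($r$) series is reversible and Markov of order $r$. The AR(1)-logistic experiment of Qiu et al. (2024) therefore belongs to setting A′, with $\kappa=0.72$ for $T=10$. There, a disagreement of 1% guarantees a saving of 11%.

The shape of the boundary matters. A *constant-confidence rule* stops as soon as one value of $\varphi$ has conditional probability at least $1-\eta$, and reports that value. Such rules can miss the square-root law even when the conditional probabilities are known exactly.

**Proposition 4.1.** *Let the $X_t$ be i.i.d. uniform on $[-1,1]$, and let $\varphi$ indicate that the observation of largest absolute value is positive. This is an instance of setting A with $r=0$. As $\varepsilon\to0$, uniformly over $T\ge1/\varepsilon$, every constant-confidence rule with disagreement at most $\varepsilon$ has saving $O(\varepsilon\log(1/\varepsilon))$.*

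A unimodal response, as in the second simulation of Qiu et al. (2024), leads to a classifier with two thresholds. For i.i.d. scores, the number of thresholds determines the worst-case exponent.

**Proposition 4.2.** *Let $m\ge1$, $T\ge m+1$ and $0<\varepsilon\le2^{-m}$. Suppose the $X_t$ are real and i.i.d., and $\varphi=h(\sum_tX_t)$, where $h$ is constant on each of $m+1$ intervals partitioning $\mathbb R$. Then*

$$\mathcal S(\varepsilon)\ge\frac{\varepsilon^{m/(m+1)}}{4m+4}.$$

*For each such $m,T,\varepsilon$, some series and classifier of this form satisfy $\mathcal S(\varepsilon)\le5\varepsilon^{m/(m+1)}$.*

Finally, neither reversibility nor the Markov property can simply be dropped from setting A.

**Proposition 4.3.** *Let $T\ge3$, $\delta>0$ and $\varphi=\mathbb 1(\sum_tX_t>0)$. There is a stationary first-order Markov series with $\mathcal S(\varepsilon)\le2\varepsilon+\delta$ for all $\varepsilon$. There is also an exchangeable, hence reversible, series with the same property.*

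## 5 Discussion

In the settings above, the flattening observed by Qiu et al. (2024) is guaranteed at a quadratic rate. The bounds concern the worst case, and a particular model may have a much flatter front.

Several questions remain. The sharp constants are established as $\varepsilon$ or $s$ tends to zero, and we do not determine the entire worst-case curve. We do not claim that the constant in setting C is optimal, or that $K$ is optimal outside setting A′. The boundaries (2.5) are population quantiles. They require no labels once the score is given, but their estimation error is not analyzed here.

## A Proofs

*Proof of Proposition 2.1.* Suppose $\sigma=t<T$ and $\varphi=0$. Then $U_t\ge b_t$ and $U_t+V_t\le0$, so $V_t\le-b_t$ and $\rho\ge t$. Next suppose $\rho=t>r$ and $\varphi=1$. Then $U_t>-V_t\ge b_t$, so $\sigma\le t$. The same implications hold for the "$\ge0$" version with its strict backward condition.

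These two events are disjoint, and both imply $\sigma\le\rho$. By reversibility and symmetry, $(T-\sigma',\varphi)$ has the law of $(\rho-r,\varphi)$. Therefore

$$\mathbb P(\sigma<T,\varphi=0)+\mathbb P(\sigma'<T,\varphi=1)\le e.\tag{A.1}$$

The left side bounds the disagreement. It also bounds $\mathbb P(\sigma<T,\sigma'<T)$, by splitting this event according to $\varphi$. The bound on the saving now follows from

$$T-\tau\ge(T-\sigma)+(T-\sigma')-T\,\mathbb 1(\sigma<T,\sigma'<T).\qquad\square$$

**Lemma A.1.** *In each of settings A, B and C, and for each $0<a<1/d$, there are boundaries such that*

$$s_+=\kappa a/2,\qquad\{1-(d-1)a\}\,e\le as_-.\tag{A.2}$$

*Proof.* **Setting A.** Put $c=a/T$. We construct boundaries satisfying (2.5) by induction. Suppose (2.5) holds at the cuts $j<t$. The Markov property gives

$$\mathbb P(\sigma=j\mid W_j,X_{j+1:T})=\mathbb P(\sigma=j\mid W_j)=c.\tag{A.3}$$

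In particular, $\mathbb P(\sigma\ge t\mid W_t)=1-c(t-r-1)>c$. The quantile

$$b_t(w)=\inf\{b:\ \mathbb P(\sigma\ge t,\ U_t>b\mid W_t=w)\le c\}$$

is therefore finite, and a suitable coin at $U_t=b_t$ yields (2.5) at $t$.

The event $\{\rho\ge t\}$ depends only on $(W_t,X_{t+1:T})$. By (A.3),

$$e=\sum_{t=r+1}^{T-1}\mathbb P(\sigma=t,\rho\ge t)=c\,\mathbb E[\rho-r]=as_-.$$

Also $s_+=(c/T)\sum_{t=r+1}^{T-1}(T-t)=\kappa_ra/2$.

**Setting B.** Take $r=0$. Let $L_t$ be the log likelihood ratio of $X_{1:t}$, and let $k$ be the threshold of $\varphi$. Interchanging the class names and replacing $\varphi$ by $1-\varphi$ changes $k$ to $-k$ and leaves $\mathcal S$ and $d$ unchanged. We may thus assume $k\le0$.

Take $U_t=L_t$ and $V_t=L_T-L_t-k$. Choose constants $b_t$ and coins successively so that $\mathbb P(\sigma=t)=c=a/T$ under the pooled law. Then $s_+=\kappa_0a/2$.

Fix a cut $t$ and write $F_i=\mathbb P_i(\sigma\le t)$ and $G_i=\mathbb P_i(\rho=t)$. Their pooled versions are $F=ct$ and $G=\mathbb P(\rho=t)$. The two events are independent given $Y$, so

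$$J:=\mathbb P(\sigma\le t,\rho=t)=p_0F_0G_0+p_1F_1G_1=FG+p_0p_1(F_1-F_0)(G_1-G_0).\tag{A.4}$$

The event $\{\sigma\le t\}$ is increasing in the increments of $L$, which are stochastically larger under $\mathbb P_1$ than under $\mathbb P_0$. Hence $F_1\ge F_0$.

On $\{\sigma>t\}$ we have $L_t\le b_t$. On $\{\rho=t\}$, which depends only on $X_{t+1:T}$, we have $L_T-L_t\le k-b_t\le-b_t$. Changing measure gives

$$1-F_1\le\exp(b_t)(1-F_0),\qquad G_1\le\exp(-b_t)G_0.$$

Multiplying these inequalities yields $G_1-G_0\le F_1G_1-F_0G_0\le J/p_1$. The last term of (A.4) is thus at most

$$p_0F_1J\le(p_0/p_1)FJ\le(d-1)aJ.$$

So $\{1-(d-1)a\}J\le ct\,\mathbb P(\rho=t)$. Summing over $t$ proves (A.2).

**Setting C.** By the Markov property under each class, (2.2) holds with $U_t$ equal to the log likelihood ratio of $X_{1:t}$, and $V_t$ equal to that of $X_{t+1:T}$ given $W_t$, minus the threshold.

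Use only the cut $t=r+\lfloor(T-r)/2\rfloor$, setting all other boundaries to $+\infty$. Choose $b_t$ and the coin so that $\mathbb P(\sigma=t\mid W_t)=c$, where now $c=a(t-r)/T$. Then $s_+=c(T-t)/T=\kappa a/2$.

Condition on $W_t$. The statistics $U_t$ and $V_t$ are independent under each class. Each is a conditional log likelihood ratio up to an additive constant, so each is stochastically larger under class 1. Thus $\{\sigma=t\}$ is at least as likely under class 1, and $\{\rho=t\}$ is at least as likely under class 0. The covariance term in the conditional version of (A.4) is therefore nonpositive, and

$$e\le c\,\mathbb P(\rho=t)=as_-.\qquad\square$$

The following series gives the sharp constants. Put $n=T-r$. Let $Z_1,\dots,Z_n$ be i.i.d. on $\{0,1,2\}$ with $\mathbb P(Z_j=2)=a/T$ and $\mathbb P(Z_j=1)=\pi$. Draw $X_{1:r}$ uniformly from $\{0,1,2\}^r$, independently of the $Z_j$, and define the remaining observations by

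$$X_j+\dots+X_{j+r}\equiv Z_j\pmod3.$$

The probability of a path is $3^{-r}$ times the product of the probabilities of its window sums. Hence $X$ is reversible and Markov of order $r$.

Define the symmetric additive score $H=\sum_jg(Z_j)$, where $g(0)=0$, $g(1)=-1$ and $g(2)=n$. Then $H>0$ exactly when a 2 occurs among the $Z_j$, and $H=0$ exactly when all $Z_j$ are 0.

**Lemma A.2.** *For this series, let $\varphi=\mathbb 1(H\ge0)$. Fix $T,r$ and keep $\pi$ in a compact subset of $(0,1)$. There is $M<\infty$ such that, for all sufficiently small $a$, the saving $s$ of every early classifier satisfies*

$$s\le\frac{\kappa_ra}2+\frac{\mathbb P(\psi=0,H>0)}{a(1-a)}+M\,\mathbb P(\psi\ne\varphi).\tag{A.5}$$

*Proof.* The variable $Z_j$ is revealed at time $r+j$, and the unrevealed variables are independent of the observed history. Split $\{\tau<T\}$ into three events.

1. A 2 has been seen among the $Z_j$. This event contributes at most $T^{-1}\sum_{j=1}^n(a/T)(n-j)=\kappa_ra/2$ to the saving.
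2. A 1 but no 2 has been seen, and $\psi=0$. Given the history, $H>0$ has probability $1-(1-a/T)^{T-\tau}\ge a(1-a)(T-\tau)/T$. This gives the second term of (A.5).
3. No 2 has been seen, and either $\psi=1$ or no 1 has been seen. A positive decision is then wrong with conditional probability at least $\pi(1-a/T)^n$. A negative decision is wrong with conditional probability at least $(1-\pi-a/T)^n$. Both are bounded away from zero, which gives the third term. $\square$

*Proof of Theorem 2.1.* In all three settings the pooled law is reversible and $\varphi$ is symmetric. By Proposition 2.1 and Lemma A.1, for each $a\in(0,1/d)$ there is $e\ge0$ with

$$\mathcal S(e)\ge\kappa a/2+(1/a-d)e.\tag{A.6}$$

Early classifiers can be mixed, so $\mathcal S$ is concave and nondecreasing. It has a supergradient $\lambda\ge0$ at $\varepsilon>0$, meaning that $\mathcal S(x)\le\mathcal S(\varepsilon)+\lambda(x-\varepsilon)$ for all $x\ge0$.

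If $\lambda>0$, take $a=1/(\lambda+d)$ in (A.6). The terms in $e$ cancel, leaving

$$\mathcal S(\varepsilon)\ge\kappa a/2+\varepsilon/a-d\varepsilon\ge\sqrt{2\kappa\varepsilon}-d\varepsilon.$$

If $\lambda=0$, let $a\uparrow1/d$ to get $\mathcal S(\varepsilon)\ge\kappa/(2d)$. This is the maximum over $\varepsilon$ of the right side of (2.6), so (2.6) holds in both cases.

For sharpness in setting A, apply Lemma A.2 with $\pi=1/2$ and $a=\sqrt{2\varepsilon/\kappa_r}$.

For setting B, let $a=\sqrt{2\varepsilon/\kappa_0}$. Take Bernoulli observations with success probability $a/T$ in class 1 and $a(1-a)/T$ in class 0. Then $\varphi=\mathbb 1(\sum_tX_t\ge1)$ is a likelihood ratio classifier. Stops after a success contribute at most $\kappa_0a/2$ to the saving. Before any success, either decision is wrong with conditional probability at least $(1-o(1))a(T-\tau)/T$. Thus

$$\mathcal S(\varepsilon)\le\kappa_0a/2+(1+o(1))\varepsilon/a=(1+o(1))\sqrt{2\kappa_0\varepsilon}.\qquad\square$$

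*Proof of Theorem 3.1.* **Upper bound.** The number

$$\varepsilon=\frac{2s^2}{(\sqrt\kappa+\sqrt{\kappa-2ds})^2}$$

solves $\sqrt{2\kappa\varepsilon}-d\varepsilon=s$. By the Neyman–Pearson lemma, $\alpha(\beta,1)$ is attained at sensitivity exactly $\beta$ by a mixture $\varphi$ of the strict and nonstrict classifiers at one threshold. Apply Theorem 2.1 to both, and mix the resulting early classifiers using the same coin.

The mixed classifier saves at least $s$. Its two types of disagreement,

$$\varepsilon_+=\mathbb P(\psi=1,\varphi=0),\qquad\varepsilon_-=\mathbb P(\psi=0,\varphi=1),$$

sum to at most $\varepsilon$. Its FPR is at most $\alpha(\beta,1)+\varepsilon_+/p_0$, and its sensitivity $\beta'$ is at least $\beta-\varepsilon_-/p_1$.

If $\beta'<\beta$, change a negative decision to positive with probability

$$\frac{\beta-\beta'}{1-\beta'}\le\frac{\varepsilon_-}{p_1(1-\beta)}.$$

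This restores sensitivity $\beta$, preserves the cost, and raises the FPR by at most the same amount. The total increase in FPR is at most $K\varepsilon$, proving (3.2).

**Lower bound.** Use the series of Lemma A.2 with $a=s/\kappa_r$, and one of two label models.

- In the first, $\mu_T=1$ on $\{H\ge0\}$ and $\mu_T=\theta$ on $\{H<0\}$.
- In the second, $\mu_T$ equals $1$, $\theta$ and $0$ on $\{H<0\}$, $\{H=0\}$ and $\{H>0\}$, respectively.

Both belong to setting A′, with scores $H$ and $-H$. In each, choose $\pi$ and $\theta$ so that

$$\mathbb P(\mu_T=1)=\beta p_1,\qquad\theta\,\mathbb P(\mu_T=\theta)=(1-\beta)p_1.$$

As $a\to0$, we have $\mathbb P(H>0)\to0$ and $\mathbb P(H=0)\to(1-\pi)^n$. So this choice is possible for small $s$, and $\pi,\theta$ converge to limits in $(0,1)$. The prevalence is $p_1$. The classifier $\varphi^*=\mathbb 1(\mu_T=1)$ has sensitivity $\beta$ and no false positives, so $\alpha(\beta,1)=0$.

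Take any early classifier with sensitivity at least $\beta$, saving at least $s$ and FPR $x$. Define $\varepsilon_\pm$ relative to $\varphi^*$. The sensitivity constraint and the definition of the FPR give

$$\varepsilon_-\le\theta\varepsilon_+,\qquad(1-\theta)\varepsilon_+\le p_0x.$$

In particular, the disagreement with $\varphi^*$ is $O(x)$.

In the first model $\theta/(1-\theta)=p_1(1-\beta)/p_0$, so $\mathbb P(\psi=0,H>0)\le\varepsilon_-\le p_1(1-\beta)x$. In the second model $\mathbb P(\psi=1,H>0)\le p_0x$, and we apply Lemma A.2 to $1-\psi$. Choose the model with the smaller coefficient, which is $1/K$. Then (A.5) gives

$$\frac s2\le x\left\{\frac{\kappa_r}{Ks(1-a)}+O(1)\right\}.$$

Thus $x\ge(1-o(1))Ks^2/(2\kappa_r)$. Together with (3.2), this proves (3.3). $\square$

## B Proofs for the Examples

*Proof of Proposition 4.1.* Representation (2.2) holds with $U_t$ and $V_t$ equal to the entries of largest absolute value in $X_{1:t}$ and $X_{t+1:T}$.

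Let $M_t=\max_{j\le t}|X_j|$. The conditional probability that $\varphi\ne\mathbb 1(U_t>0)$ is $(1-M_t^{T-t})/2$, which is nonincreasing in $t$. Put $h=-\log(1-2\eta)$, with $h=\infty$ if $\eta\ge1/2$. The variable $E_t=-t\log M_t$ is standard exponential, and

$$\{\tau\le t\}=\{E_t(T-t)/t\le h\}.$$

For $h\le1$, the saving is therefore at most

$$\frac1T\sum_{t=1}^{T-1}\min\left(1,\frac{hT}{T-t}\right)\le h\{1+\log(1/h)\}.\tag{B.1}$$

The disagreement is half the probability that the most extreme observation arrives after $\tau$. It is nondecreasing in $h$, and for every $t$ it is at least

$$\tfrac12\,\mathbb E\left[(1-M_t^{T-t})\,\mathbb 1(\tau\le t)\right].$$

If $4/T\le h\le1$, choose $t$ with $h/4\le(T-t)/T\le h/2$. On $\{1/2\le E_t\le1\}$ we have $\tau\le t$ and $1-M_t^{T-t}\ge1-\exp(-h/8)\ge h/9$. This event has probability above $0.23$, so the disagreement is at least $h/80$.

For $\varepsilon<1/80$ and $T\ge1/\varepsilon$, disagreement at most $\varepsilon$ thus forces $h\le80\varepsilon$. Now apply (B.1). $\square$

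*Proof of Proposition 4.2.* The lower bound uses two classical anticoncentration devices, the pairing of quantiles (Rogozin, 1961) and chains of subsets (Erdős, 1945).

Let $\ell=\lfloor T/(m+1)\rfloor$ and $c=(\varepsilon/2)^{1/(m+1)}\le1/2$. Let $q$ be the quantile function of a sum of $\ell$ observations. Call $x$ *safe* if $[x+q(c),\,x+q(1-c)]$ lies in one interval of the partition. If the partial sum at time $T-\ell$ is safe, we can predict $\varphi$ with conditional error at most $2c$.

Among the first $T-\ell$ observations, select $m$ disjoint blocks of length $\ell$ and condition on the rest. Represent the block sums as $q(\xi_i)$ with independent uniform $\xi_i$, and put $v_i=\min(\xi_i,1-\xi_i)$. With probability $(2c)^m$, all $v_i$ are below $c$. Given such values, the $2^m$ choices between $q(v_i)$ and $q(1-v_i)$ are equally likely.

Switching the blocks from low to high one at a time produces partial sums $x_0\le\dots\le x_m$, with consecutive gaps at least $q(1-c)-q(c)$. If none were safe, the index of the partition interval would increase $m+1$ times, which is impossible. Hence the partial sum is safe with probability at least $(2c)^m2^{-m}=c^m$.

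Randomize so as to stop on a safe sum with probability exactly $c^m$, and otherwise wait until $T$. The disagreement is at most $2c^{m+1}=\varepsilon$. The saving is $c^m\ell/T\ge\varepsilon^{m/(m+1)}/(4m+4)$.

For the upper bound, take Bernoulli observations with success probability $a/T$, where $a=\varepsilon^{1/(m+1)}/2$. Let $\varphi$ be the parity of $\min(\sum_tX_t,m)$. Stops after $m$ successes contribute at most $a^m$ to the saving. At any other stop before $T$, zero further successes and exactly one further success give different values of $\varphi$. Each has conditional probability at least $a(T-\tau)/(2T)$. Thus $\mathcal S(\varepsilon)\le a^m+2\varepsilon/a\le5\varepsilon^{m/(m+1)}$. $\square$

*Proof of Proposition 4.3.* In both examples we bound the saving by $\mathbb P(\tau<T)$ and take a sufficiently large integer $D$.

For the first, let $N_1$ be uniform on $\{0,\dots,D-1\}$ and let $N_{t+1}=N_t+1$ modulo $D$. Put $X_t=3^{N_t}\xi_t$ with independent fair signs $\xi_t$. This is a stationary Markov chain. The event $\{N_1\le D-T\}$ is known at time 1 and has probability at least $1-T/D$. On it, $\varphi=\mathbb 1(\xi_T=1)$, so every decision before $T$ is wrong with probability $1/2$. Therefore $\mathbb P(\tau<T)\le2\varepsilon+T/D$.

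For the second, put $X_t=\xi+D(G_t-\bar G)$. Here $\xi$ is a fair sign, and the $G_t$ are i.i.d. standard normal variables, independent of $\xi$, with average $\bar G$. The series is exchangeable and $\varphi=\mathbb 1(\xi=1)$.

Given $\xi$, the vector $X_{1:T-1}$ is Gaussian with mean $(\xi,\dots,\xi)$ and covariance $D^2$ times a fixed nonsingular matrix. For large $D$, its two conditional laws are within total variation distance $\delta$. Hence

$$\mathbb P(\tau<T,\psi=\varphi)-\mathbb P(\tau<T,\psi\ne\varphi)\le\delta,$$

which gives $\mathbb P(\tau<T)\le2\varepsilon+\delta$. $\square$
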